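\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bh}{\bs{h}}
\newcommand{\by}{\bs{y}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\one}{\bs{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{The Best Constant in the Rademacher Bound\\ Used for Early Stopping with $L_1$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoang, Berret, Bruneau and Fribourg stop the training of a linear model at the first minimum of the distribution-free bound $L_S+cC\|\ba\|_2/\sqrt n$, with the classical constant $c=2$. They report that the rule fails when the dimension $m$ exceeds the sample size $n$. We study how far $c$ can be lowered. For losses that are monotone in the prediction, which include the hinge, logistic and clipped $L_1$-losses of binary classification, the best constant is $1$, and no continuous function of the two terms improves on their sum. For all Lipschitz losses, $\sqrt2$ suffices. However, the constant $1$, known for Gaussian inputs, is false for this larger class: under a third-moment bound and for $m\le n$, the best constant is $1+\Theta((m/n)^{1/3})$ in the proportional limit. The upper bounds rest on a contraction principle that avoids symmetrization. The constant accounts for the reported failure. On a highly overparameterized Gaussian mixture, every $c>1$ stops at time $0$ on a whole range of signal strengths, whereas $c=1$ asymptotically reaches the best loss on the trajectory.
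\end{abstract}

\section{Introduction}

Let $L_\D(\ba)$ and $L_S(\ba)$ be the population and empirical losses of a linear predictor $\ba\in\R^m$, for a sample $S$ of size $n$. When the loss is $1$-Lipschitz and the inputs satisfy $\E\|\bh\|_2^2\le C^2$, Rademacher complexity (RC) gives a bound of the form
\begin{equation}\label{eq:form}
L_\D(\ba)\le L_S(\ba)+c\,\frac{C\|\ba\|_2}{\sqrt n}+\epsilon,\qquad c=2.
\end{equation}
\citet{HBBF} turn this bound, for the $L_1$-loss, into an early stopping rule: gradient flow (GF) is halted when the right-hand side ceases to decrease. The rule requires no model of the data. Its authors observe that it improves as $n/m$ grows, and that for $m>n$ it stops almost at once.

Once a bound is used in this way, its constant becomes part of the algorithm. With labels $\pm1$, training starts if and only if $\|\sum_i y_i\bh_i\|_2>cC\sqrt n$. Labels that are pure noise already give a norm of about $C\sqrt n$. So $c=1$ places the threshold at the noise level, and any larger constant discards signal. This leads to the question studied here: \emph{what is the smallest $c$ for which \eqref{eq:form} holds for all distributions?}

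We obtain the following answers.
\begin{itemize}
\item For monotone losses, the best constant is $1$ (Propositions~\ref{prop:upper}, \ref{prop:hp} and~\ref{prop:flow}). This covers the binary classification setting of \citet{HBBF}.
\item For the class of all Lipschitz losses, the best constant is strictly greater than $1$ and at most $\sqrt2$. If $\E\|\bh\|_2^3\le\chi C^3$ with $\chi\ge2$, and $m\le\gamma n$ with $\gamma\le1$, it satisfies
\[
c^2-1\ \asymp\ \min\{1,(\chi^2\gamma)^{1/3}\}
\]
as $n\to\infty$ (Proposition~\ref{prop:lip}).
\item For regression with the $L_1$-loss, the constant $1$ is also valid when the labels have a bounded density and the effective dimension is large enough (Proposition~\ref{prop:upper}, case~4).
\end{itemize}
We then show that, on the Gaussian mixture, passing from $c=2$ to $c=1$ removes the failure for $m>n$ (Proposition~\ref{prop:stop}). All proofs are collected in the Appendix.

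\subsection*{Comparison with related work}

The value $c=2$ comes from symmetrization followed by the contraction principle \citep{LT,BM,KST}. To our knowledge, it is the best constant previously proved for all distributions.

The closest work is that of \citet{ZKSSS}. Using the Gaussian minimax theorem, they remove the factor $2$ for every Lipschitz loss when the inputs are \emph{Gaussian} and the label depends on a few linear projections of the input. They also show that, for the $L_1$-loss, the resulting constant cannot be lowered. \citet{ZDKS} show that a related bound for the square loss fails for some non-Gaussian inputs. Our results describe what remains of the Lipschitz bound without the Gaussian model: it holds in full for monotone losses, and in general it fails by an amount whose order we determine. For a \emph{fixed} distribution and $n\to\infty$, the constant $1$ can be read off the central limit theorem and the Sudakov--Fernique inequality. That argument is not uniform in $\D$, and gives nothing when $m$ is comparable to $n$.

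Two classical ideas enter our proofs. The first is Poissonization of the sample size \citep[Section~3.5]{VW}. The second is the comparison of infinitely divisible vectors through their L\'evy measures, in the manner of Slepian \citep{ST,HPS}. The steps that we believe to be new are the one-point inequality of Lemma~\ref{lem:point}, the isometry in Appendix~\ref{app:upper}, and the construction in Appendix~\ref{app:lip}.

\subsection*{Notation}

Vectors and matrices are written in bold. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We write $\bs e_k$ for the basis vectors, $\one$ for the all-ones vector, $x_+=\max\{x,0\}$, and $\delta_x$ for the Dirac mass at $x$. We set $\sgn(0)=1$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. Finally,
\[
\kappa_n=1-\frac{e^{-n}n^n}{n!}\ \ge\ 1-\frac1{\sqrt{2\pi n}}.
\]

\section{Preliminary Results}

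\subsection{Losses and generalization gap}

Let $\D$ be a distribution of pairs $z=(\bh,y)\in\R^m\times\R$ with $\E\|\bh\|^2\le C^2$, and let $S$ consist of $n$ i.i.d.\ draws. A \emph{loss} is a measurable function $\ell(u,y)$ that is $1$-Lipschitz in $u$ and satisfies $\E|\ell(0,y)|<\infty$. We put
\[
L_\D(\ba)=\E\,\ell(\ba^\top\bh,y),\qquad L_S(\ba)=\frac1n\sum_{i=1}^n\ell(\ba^\top\bh_i,y_i).
\]
For a nonempty bounded set $T\subset\R^m$, the expected gap is
\[
G(T)=\E\sup_{\ba\in T}\big(L_\D(\ba)-L_S(\ba)\big).
\]
We write $G_B$ when $T=\{\|\ba\|\le B\}$. The classical RC bound is $G_B\le 2BC/\sqrt n$.

A loss is \emph{monotone} if $\ell(\cdot,y)$ is monotone for each $y$. The direction may depend on $y$.

\begin{remark}[binary classification]\label{rk:clip}
For labels $\pm1$, \citet{HBBF} use the $L_1$-loss $|u-y|$ with the upper bound $M=2$. This bound holds for both labels exactly when $|u|\le1$. To have it for every $\ba$, one projects $u$ onto $[-1,1]$ before computing the loss. The resulting \emph{clipped $L_1$-loss} is monotone. It never exceeds the $L_1$-loss, and the two agree when $|u|\le1$.
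\end{remark}

\subsection{Gradient flow and stopping time}

Let $\bK$ be the matrix with rows $\bh_i^\top$, and let $\by=(y_1,\dots,y_n)$. GF is the solution of
\[
\frac{d\ba}{dt}=-\bK^\top(\bK\ba-\by),\qquad \ba(0)=0.
\]
With $L_S$ computed for the $L_1$-loss, define
\[
L_c^*(t)=L_S(\ba(t))+c\,\frac{C\|\ba(t)\|}{\sqrt n},\qquad
t_c^*=\inf\Big\{t\ge0:\frac{dL_c^*(t)}{dt}\ge0\Big\}\in[0,\infty],
\]
where derivatives are taken from the right. The time $t^*$ of \citet{HBBF} is $t_2^*$, and their analytic estimate satisfies $t^+\le t_2^*$. Their formulas apply to any $c$ after replacing $2C$ by $cC$.

\subsection{A contraction principle without symmetrization}

Fix $\theta>0$. To each $z=(\bh,y)$ we attach a finite measure $\pi_z$ on $\R$. With $s=\theta/\|\bh\|$, it is given by the first line that applies:
\begin{equation}\label{eq:pi}
\pi_z=\begin{cases}
\delta_1&\text{if $\bh=0$ or $\ell(\cdot,y)$ is nonincreasing},\\
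\delta_{-1}&\text{if $\ell(\cdot,y)$ is nondecreasing},\\
\delta_1+\delta_{-1}&\text{if } s\le2,\\
\frac12(\delta_1+\delta_{-1})+s^{-3}(\delta_s+\delta_{-s})&\text{if } s>2.
\end{cases}
\end{equation}
Let $(z_i,j_i)_i$ be a Poisson point process of intensity $n\,\D(dz)\,\pi_z(dj)$, and let $\bs g$ be an independent standard Gaussian vector of $\R^m$. Put
\[
\bs\xi=\sum_i j_i\bh_i-\E\sum_i j_i\bh_i+\theta\bs g.
\]

\begin{proposition}\label{prop:contraction}
For every loss and every nonempty bounded $T\subset\R^m$,
\[
\kappa_n\,G(T)\le\frac1n\,\E\sup_{\ba\in T}\ba^\top\bs\xi .
\]
\end{proposition}

\begin{remark}
For a monotone loss, one can let $\theta\to0$. The loss is then replaced by a linear function of the same direction, at the sole cost of the factor $\kappa_n\to1$. No Rademacher signs appear.
\end{remark}

\section{The Best Constant}

\subsection{Upper bounds}

\begin{proposition}\label{prop:upper}
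For all $n,m\ge1$ and $B>0$, we have
\begin{equation}\label{eq:upper}
\kappa_n\,G_B\le c\,\frac{BC}{\sqrt n}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item The loss is arbitrary, and $c=\sqrt2$.
\item The loss is monotone, and $c=1$.
\item The loss is arbitrary, $\E\|\bh\|^3\le\chi C^3$, and $c^2=1+3(\chi^2m/n)^{1/3}$.
\item The loss is $|u-y|$, the law of $y$ given $\bh$ has a density bounded by $f_0$, the radius satisfies $2f_0\|\E\,\bh\bh^\top\|\,B\sqrt n<C$, and $c=1$.
\end{enumerate}
\end{proposition}

A stopping rule applies the bound at the radius $\|\ba(t)\|$, which depends on the sample. It therefore needs a statement that holds for all radii at once. Let $\mathcal A_M$ be the set of $\ba$ such that $0\le\ell(\ba^\top\bh,y)\le M$ almost surely.

\begin{proposition}\label{prop:hp}
Let $c$ be as in case 1, 2 or 3. With probability at least $1-\delta$, inequality \eqref{eq:form} holds with this $c$ for all $\ba\in\mathcal A_M$ simultaneously, with
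\begin{equation}\label{eq:eps}
\epsilon=\frac{M}{\sqrt{2n}}\Big(2+\sqrt{\log\big(\lceil\sqrt{2n}\,\rceil/\delta\big)}\Big).
\end{equation}
\end{proposition}

\begin{remark}
Take labels $\pm1$ and $M=2$. By Remark~\ref{rk:clip}, with probability at least $1-\delta$, the curve $L_1^*(t)+\epsilon$ lies above the clipped population loss of $\ba(t)$ for all $t$. This holds for every distribution and every dimension.
\end{remark}

\subsection{Lower bounds}

The next result shows that monotonicity cannot be dropped from case~2, and that the correction in case~3 has the right order in both of its parameters. Let
\[
c_{\rm Lip}(\gamma,\chi)=\limsup_{n\to\infty}\ \sup\ \frac{\sqrt n\,G_B}{BC}.
\]
The supremum is over all $m\le\gamma n$, all losses, all $B,C>0$, and all $\D$ with $\E\|\bh\|^2\le C^2$ and $\E\|\bh\|^3\le\chi C^3$.

\begin{proposition}\label{prop:lip}
Let $0<\gamma\le1$, $\chi\ge2$ and $x=\min\{1,(\chi^2\gamma)^{1/3}\}$. Then
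\[
1+\frac{x}{2000}\ \le\ c_{\rm Lip}(\gamma,\chi)^2\ \le\ 1+3x .
\]
\end{proposition}

One might hope to go below $c=1$ by asking for validity only along GF, or by combining the two terms of \eqref{eq:form} in some other way. Neither is possible. In the next statement the loss is $|u-y|$, the labels are $\pm1$, and all predictions of $\ba(t)$ lie in $[-1,1]$, so clipping has no effect.

\begin{proposition}\label{prop:flow}
\begin{enumerate}
\item Let $0\le c<1$ and $m/n\to\gamma\in(0,\infty)$. There are distributions $\D_n$ and a fixed time $t$ such that
\[
L_{\D_n}(\ba(t))\ge L_c^*(t)+\frac{\gamma(1-c)^2}{2(1+\gamma)}-o_P(1).
\]
\item Let $l,b>0$ with $l+b\le1$. There are distributions $\D_n$ and a fixed time $t$ such that, in probability,
\[
L_S(\ba(t))\to l,\qquad \frac{C\|\ba(t)\|}{\sqrt n}\to b,\qquad L_{\D_n}(\ba(t))\to l+b.
\]
\end{enumerate}
\end{proposition}

By part~2, if $\Phi$ is continuous and $L_\D\le\Phi(L_S,C\|\ba\|/\sqrt n)+o(1)$ holds along GF for all distributions, with some fixed positive probability, then $\Phi(l,b)\ge l+b$ whenever $l+b\le1$. This is the whole range in which the sum is informative, since $\ba=0$ has loss $1$.

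\subsection{Effect of the constant on the stopping time}

\begin{proposition}\label{prop:stop}
Let $c\ge1$, and let the labels be $\pm1$.
\begin{enumerate}
\item We have $t_c^*=0$ if and only if $\|\bK^\top\by\|\le cC\sqrt n$. In that case $0$ is a global minimizer of $L_c^*$.
\item Let $\bh=y\bmu+\bs\zeta$, with $\bs\zeta\sim\mathcal N(0,\bs I_m)$ independent of $y$, and $C^2=m+\|\bmu\|^2$. Suppose that $m,n\to\infty$ and $n\|\bmu\|^2/m\to\beta\in(0,\infty)$. Then $\mathbb P(t_c^*=0)$ tends to $1$ if $\beta<c^2-1$, and to $0$ if $\beta>c^2-1$.
\item If moreover $m/n\to\infty$, then, in probability and for the $L_1$-loss,
\[
\inf_{t\ge0}L_\D(\ba(t))\to\frac1{1+\beta},\qquad
L_\D(\ba(t_c^*))\to\begin{cases}1&\text{if }\beta<c^2-1,\\[2pt] \dfrac1{1+\beta}&\text{if }\beta>c^2-1.\end{cases}
\]
\end{enumerate}
\end{proposition}

Thus the rule with $c=2$ ignores every signal with $\beta<3$, and its excess loss can be arbitrarily close to $3/4$. By Proposition~\ref{prop:flow}, $c=1$ is the only constant that both gives a valid bound and is optimal in this model for all $\beta>0$.

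\section{Examples}

\begin{example}[Gaussian mixture]
The first example of \citet{HBBF} is the mixture of Proposition~\ref{prop:stop} with $\|\bmu\|=2$, so that $\beta=4n/m$. With $c=2$, training asymptotically never starts once $m/n>4/3$. This agrees with the failure that they report for overparameterized models. With $c=1$, training starts for every fixed ratio $m/n$.
\end{example}

\begin{example}[few features]
Take $m=10$, $n=10^4$, $M=2$ and $\delta=0.05$, the values of their MNIST experiments, and suppose that the inputs are i.i.d.\ with $\|\bh\|\le C$. Then one can take $\chi=1$, and case~3 gives $c<1.15$ for the unclipped $L_1$-loss. Equation~\eqref{eq:eps} gives $\epsilon<0.069$, below their value $0.0814$, although it holds for all radii at once.
\end{example}

\begin{example}[noisy regression]
Let $\bh$ have any distribution with $\E\,\bh\bh^\top=\bs I_m$. Let $y$ be any integrable function of $\bh$ plus independent $\mathcal N(0,\sigma^2)$ noise. Case~4 gives $c=1$ for the $L_1$-loss as soon as $m/n>2B^2/(\pi\sigma^2)$.
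\end{example}

\section{Final Remarks}

For binary classification, the complexity term in the rule of \citet{HBBF} can be halved at no cost in generality, and it cannot be reduced further. For Lipschitz losses in general, the price of making no assumption beyond moments is a correction of order $(m/n)^{1/3}$.

Two questions are left open. The loss built for Proposition~\ref{prop:lip} is not convex, and we do not know whether $c=1$ holds for the unclipped $L_1$-loss with no condition on the labels or on $m/n$. For that problem, our results place the best constant in $[1,\sqrt2]$. We have also determined only the order of $c_{\rm Lip}-1$, and not its value.

\appendix

\section{Proof of Proposition~\ref{prop:contraction}}

Let $\omega$ be a Poisson point process of intensity $\nu=n\D$.

\begin{lemma}\label{lem:poisson}
$\displaystyle \kappa_n\,n\,G(T)\le\E\sup_{\ba\in T}\Big(nL_\D(\ba)-\sum_{z\in\omega}\ell(\ba^\top\bh,y)\Big)$.
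\end{lemma}

\begin{proof}
By continuity in $\ba$ and monotone convergence, we may assume that $T$ is finite. Let $\bs f(z)=(\ell(\ba^\top\bh,y))_{\ba\in T}$. Take an i.i.d.\ sequence $z_1,z_2,\dots$ and an independent Poisson variable $N$ of mean $n$. We realize $S$ as its first $n$ terms and $\omega$ as its first $N$ terms.

Let $\bs w=\sum_{i\le n}\bs f(z_i)$. Then $\E[\bs f(z_i)\mid\bs w]$ equals $\bs w/n$ for $i\le n$, and $\E\bs f$ for $i>n$. A telescoping sum gives $\E(N-n)_+=n\,\mathbb P(N=n)=n(1-\kappa_n)$, so $\E\min\{N,n\}=n\kappa_n$. Hence
\[
\E\Big[n\E\bs f-\sum_{i\le N}\bs f(z_i)\ \Big|\ \bs w\Big]=\kappa_n(n\E\bs f-\bs w).
\]
Apply Jensen's inequality to the largest coordinate.
\end{proof}

The next lemma compares the effects of a nonlinear and a linear jump on a maximum. Let $T$ be finite, let $\psi_a,u_a$ ($a\in T$) be real numbers, and let $\phi:\R\to\R$ be $1$-Lipschitz. The function $V(r)=\max_a(\psi_a+ru_a)$ is convex and piecewise linear. Away from its breakpoints, put
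\begin{align*}
I(r)&=\max_a\big(\psi_a+ru_a+\phi(u_a)\big)-V(r)-\phi(V'(r)),\\
J_j(r)&=V(r+j)-V(r)-jV'(r)\qquad(j\in\R).
\end{align*}

\begin{lemma}\label{lem:point}
We have $I\le J_1$ if $\phi$ is nondecreasing, $I\le J_{-1}$ if $\phi$ is nonincreasing, and $I\le J_1+J_{-1}$ in all cases. Moreover, if $R\sim\mathcal N(0,s^2)$ with $s\ge1$, then
\[
\E\,I(R)\le\E\Big[\tfrac12(J_1+J_{-1})(R)+s^{-3}(J_s+J_{-s})(R)\Big].
\]
\end{lemma}

\begin{proof}
Let $V^*$ be the convex conjugate of $V$. It is finite and piecewise linear on $[\min_a u_a,\max_a u_a]$. Its derivative $\rho$ is nondecreasing, and its values are the breakpoints of $V$. Integrals in $x$ without limits are over this interval.

Put $k_j(t)=(|j|-|t|)_+$ if $jt>0$, and $k_j(t)=0$ otherwise. Since $V(r)$ is an affine function plus $\int(r-\rho(x))_+\,dx$, we have
\begin{equation}\label{eq:J}
J_j(r)=\int k_j(\rho(x)-r)\,dx.
\end{equation}

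Let $q=V'(r)$. We have $\psi_a\le-V^*(u_a)$ and $V(r)=rq-V^*(q)$, so
\[
I(r)\le\max_a\int_q^{u_a}\big(\phi'(x)-\rho(x)+r\big)\,dx.
\]
Choose measurable signs $\sigma(x)\in\{\pm1\}$, not depending on $r$, with $\sigma\phi'\ge0$ almost everywhere. Note that $\rho(x)>r$ for $x>q$, and $\rho(x)<r$ for $x<q$. So a point $x>q$ contributes $\phi'(x)-|\rho(x)-r|$ to the integral, and a point $x<q$ contributes $-\phi'(x)-|\rho(x)-r|$. In both cases the contribution is at most $k_{\sigma(x)}(\rho(x)-r)$, which is nonnegative. Therefore
\begin{equation}\label{eq:I}
I(r)\le\int k_{\sigma(x)}(\rho(x)-r)\,dx.
\end{equation}
For monotone $\phi$ we can take $\sigma$ constant. The first three claims follow from \eqref{eq:J} and \eqref{eq:I}.

For the last claim, let $\varphi$ be the density of $R$, and put
\[
g_j(t)=\E\,k_j(t-R)=\varphi(t)\,j^2\int_0^1(1-v)\,e^{-j^2v^2/(2s^2)}\,e^{jvt/s^2}\,dv .
\]
For $w\ge0$ we have $\sinh w\le s^{-1}\sinh(sw)\le s^{-1}\cosh(sw)$. Thus
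\[
\tfrac12|g_1-g_{-1}|(t)\le\varphi(t)\int_0^1(1-v)\sinh\frac{v|t|}{s^2}\,dv
\le\frac{\varphi(t)}{s}\int_0^1(1-v)\cosh\frac{vt}{s}\,dv .
\]
Since $2e^{-1/2}>1$, we also have
\[
(g_s+g_{-s})(t)\ge s^2\varphi(t)\int_0^1(1-v)\cosh\frac{vt}{s}\,dv .
\]
Hence $\max\{g_1,g_{-1}\}\le\frac12(g_1+g_{-1})+s^{-3}(g_s+g_{-s})$. Evaluate this at $t=\rho(x)$, integrate in $x$, and use \eqref{eq:J} and \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
We may assume that $T$ is finite. Put $\phi_y(u)=\ell(0,y)-\ell(u,y)$, and define two vectors of $\R^T$ by
\[
\bs u(z)=(\ba^\top\bh)_{\ba\in T},\qquad \bs f(z)=(\phi_y(\ba^\top\bh))_{\ba\in T}.
\]
Let $\bs U_t$ and $\bs W_t$ be independent centered compound Poisson processes in $\R^T$. The first has jumps $\bs f(z)$ at rate $\nu(dz)$. The second has jumps $j\bs u(z)$ at rate $\nu(dz)\pi_z(dj)$. Both jump measures are finite and have a finite first moment. Let
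\[
F(\bs x)=\E\max_{\ba\in T}\big(x_{\ba}+\theta\ba^\top\bs g\big).
\]
The maximizer is almost surely unique. So $F$ is convex, Lipschitz and $C^1$, and $\nabla F(\bs x)$ is the law of the maximizer. The generators of the two processes act on $F$ by
\begin{align*}
\mathcal UF(\bs x)&=\int\big[F(\bs x+\bs f(z))-F(\bs x)-\nabla F(\bs x)^\top\bs f(z)\big]\,\nu(dz),\\
\mathcal WF(\bs x)&=\iint\big[F(\bs x+j\bs u(z))-F(\bs x)-j\nabla F(\bs x)^\top\bs u(z)\big]\,\pi_z(dj)\,\nu(dz).
\end{align*}
Both functions are bounded and continuous.

Fix $\bs x$ and $z$. If $\bh=0$, both brackets vanish. Otherwise write $\theta\bs g=R\bh+\bs g_\perp$ with $\bs g_\perp\perp\bh$. Then $R\sim\mathcal N(0,s^2)$ with $s=\theta/\|\bh\|$, and $R$ is independent of $\bs g_\perp$. Condition on $\bs g_\perp$, and take $\psi_{\ba}=x_{\ba}+\ba^\top\bs g_\perp$, $u_{\ba}=\ba^\top\bh$ and $\phi=\phi_y$. The two brackets are the expectations of $I(R)$ and $J_j(R)$. By Lemma~\ref{lem:point} and \eqref{eq:pi}, we get $\mathcal UF\le\mathcal WF$. Consequently,
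\[
\frac{d}{dt}\,\E F(\bs U_t+\bs W_{1-t})=\E(\mathcal UF-\mathcal WF)(\bs U_t+\bs W_{1-t})\le0 .
\]
With Jensen's inequality for $\bs g$, this gives
\[
\E\max_{\ba}(\bs U_1)_{\ba}\le\E F(\bs U_1)\le\E F(\bs W_1)=\E\max_{\ba}\ba^\top\bs\xi .
\]
The left-hand side is the right-hand side of Lemma~\ref{lem:poisson}, because the terms in $\ell(0,y)$ are centered and do not depend on $\ba$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}[Cases 1--3]
Proposition~\ref{prop:contraction} gives $\kappa_nG_B\le(B/n)(\E\|\bs\xi\|^2)^{1/2}$, where
\[
\E\|\bs\xi\|^2=m\theta^2+n\,\E\Big[\|\bh\|^2\int j^2\,\pi_z(dj)\Big].
\]
By \eqref{eq:pi}, the inner integral equals $1$ for a monotone loss, and is at most $1+\min\{1,2\|\bh\|/\theta\}$ in general. Letting $\theta\to0$ gives cases 1 and 2. In case 3,
\[
\E\|\bs\xi\|^2\le nC^2+m\theta^2+2n\chi C^3/\theta,
\]
and we take $\theta=C(\chi n/m)^{1/3}$.
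\end{proof}

\begin{proof}[Case 4]
Put $\eta=C\sqrt n/B$. For a finite configuration $\omega$, let
\[
\Psi_\omega(\ba)=nL_\D(\ba)-\sum_{z\in\omega}|y-\ba^\top\bh|-\frac\eta2\|\ba\|^2 .
\]
The gradient of $nL_\D$ is Lipschitz with constant $2f_0n\|\E\,\bh\bh^\top\|<\eta$. So $\Psi_\omega$ is strongly concave, and has a unique maximizer $\ba_\omega$. Let $\sigma_\omega(z)=\sgn(y-\ba_\omega^\top\bh)$.

\emph{Step 1: two added points cannot flip each other's sign.} We claim that, for each $\omega$ and for $\nu^{\otimes2}$-almost every $(z,z')$,
\begin{equation}\label{eq:noflip}
\big(\sigma_{\omega+z'}(z)-\sigma_\omega(z)\big)\big(\sigma_{\omega+z}(z')-\sigma_\omega(z')\big)=0 .
\end{equation}
Let $r_z(\ba)=\sigma_\omega(z)(y-\ba^\top\bh)$, so that $r_z(\ba_\omega)\ge0$. Let $\bb$ be the unique maximizer of $\Psi_\omega-(r_z)_+$. If $r_z(\bb)<0$, then $\bb$ is a local maximizer of $\Psi_\omega$, so $\bb=\ba_\omega$, a contradiction. Thus $r_z(\bb)\ge0$. It follows that $\bb$ also maximizes $\Psi_\omega-|r_z|$, that is, $\bb=\ba_{\omega+z}$. Define $\bb'=\ba_{\omega+z'}$ in the same way.

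Since the labels have a density, $r_z(\bb')$ and $r_{z'}(\bb)$ are nonzero for almost every $(z,z')$. If the first factor of \eqref{eq:noflip} is nonzero, then $r_z(\bb')<0$. Hence $\bb'\ne\bb$, and
\[
\Psi_\omega(\bb)\ge\Psi_\omega(\bb)-r_z(\bb)_+>\Psi_\omega(\bb')-r_z(\bb')_+=\Psi_\omega(\bb').
\]
If the second factor is nonzero, the same argument gives $\Psi_\omega(\bb')>\Psi_\omega(\bb)$. These cannot both hold, which proves \eqref{eq:noflip}.

\emph{Step 2: an isometry.} Let $\omega$ now be Poisson with intensity $\nu$. For a function $f$ of $z$, put
\[
\mathcal I(f)=\sum_{z\in\omega}\sigma_{\omega-z}(z)f(z)-\int\sigma_\omega(z)f(z)\,\nu(dz).
\]
We use the Mecke equation $\E\sum_{z\in\omega}\Gamma(\omega-z,z)=\int\E\,\Gamma(\omega,z)\,\nu(dz)$ \citep[Chapter~4]{LP}. It gives $\E\,\mathcal I(f)=0$ for $f\in L^1(\nu)$. For $f\in L^2(\nu)$, expand the square and apply the equation once or twice to each term. We obtain
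\[
\E\,\mathcal I(f)^2=\int f^2\,d\nu+\iint f(z)f(z')\,\E\,Q_\omega(z,z')\,\nu(dz)\,\nu(dz'),
\]
where $Q_\omega(z,z')$ is the left-hand side of \eqref{eq:noflip}. The double integral vanishes. Applying this to each coordinate of $\bh$ gives $\E\|\mathcal I(\bh)\|^2\le nC^2$.

\emph{Step 3: conclusion.} We have $nL_\D(\ba_\omega)=\int\sigma_\omega(z)(y-\ba_\omega^\top\bh)\,\nu(dz)$. For $z\in\omega$, we have $|y-\ba_\omega^\top\bh|\ge\sigma_{\omega-z}(z)(y-\ba_\omega^\top\bh)$. Therefore
\[
\Psi_\omega(\ba_\omega)\le-\mathcal I(y)+\ba_\omega^\top\mathcal I(\bh)-\frac\eta2\|\ba_\omega\|^2
\le-\mathcal I(y)+\frac{\|\mathcal I(\bh)\|^2}{2\eta}.
\]
By Lemma~\ref{lem:poisson},
\[
\kappa_n\,n\,G_B\le\E\Psi_\omega(\ba_\omega)+\frac{\eta B^2}2\le\frac{nC^2}{2\eta}+\frac{\eta B^2}2=BC\sqrt n .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:hp}}

\begin{proof}
Let $k_0=\lceil\sqrt{2n}\,\rceil$. For $k=1,\dots,k_0$, define $B_k$ by $cCB_k/\sqrt n=kM/\sqrt{2n}$. Let $Z_k$ be the supremum of $L_\D-L_S$ over $\mathcal A_M\cap\{\|\ba\|\le B_k\}$, omitting those $k$ for which this set is empty. Since $Z_k\le M$, inequality \eqref{eq:upper} gives
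\[
\E Z_k\le\kappa_nG_{B_k}+(1-\kappa_n)M\le\frac{(k+1)M}{\sqrt{2n}} .
\]
Changing one sample changes $Z_k$ by at most $M/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ we have $Z_k\le\E Z_k+M\sqrt{\log(k_0/\delta)/(2n)}$ for all $k$.

Let $\ba\in\mathcal A_M$. If $\|\ba\|>B_{k_0}$, the complexity term exceeds $M$ and \eqref{eq:form} is trivial. Otherwise take the least $k\ge1$ with $\|\ba\|\le B_k$. Then $(k-1)M/\sqrt{2n}\le cC\|\ba\|/\sqrt n$, and \eqref{eq:form} follows with $\epsilon$ as in \eqref{eq:eps}.
\end{proof}

\section{Proof of Proposition~\ref{prop:lip}}\label{app:lip}

We use the following law of large numbers here and in Appendix~\ref{app:flow}. Suppose that each of $n$ independent samples chooses one of $d$ blocks uniformly, and independently one of finitely many types with fixed probabilities. Suppose that $n/d$ has a finite positive limit. Let $\bs N^k$ be the vector of type counts in block $k$. The pair $(\bs N^1,\bs N^2)$ converges in law to two independent copies of a vector $\bs N$ with independent Poisson coordinates, and all its moments stay bounded. By exchangeability and Chebyshev's inequality,
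\begin{equation}\label{eq:lln}
\frac1d\sum_{k=1}^d g(\bs N^k)\to\E\,g(\bs N)\quad\text{in probability}
\end{equation}
for every $g$ of polynomial growth.

\begin{proof}
The upper bound follows from cases 1 and 3 of Proposition~\ref{prop:upper}. For the lower bound, we first construct one coordinate on which two nonlinear losses gain more than linear ones could. We then repeat it on many coordinates.

\emph{Step 1: one block.} Let $\Lambda=2/\gamma$, $\lambda_1=0.1$, $\lambda_2=0.02$ and $\lambda_0=\Lambda-0.12$. Let $\bs N=(N_0,N_1,N_2)$ have independent Poisson coordinates with means $\lambda_j$. Put $w_0=(\gamma/\chi)^{1/3}\le1$, $Y=2N_1+N_2$, and
\[
X_0=w_0N_0,\qquad X_1=X_2=X=\begin{cases}Y&\text{if }N_1N_2=0,\\-Y&\text{otherwise.}\end{cases}
\]
Consider the $1$-Lipschitz functions
\[
\phi_0(u)=u,\qquad\phi_1(u)=|u|,\qquad\phi_2(u)=|u|-2(u-1)_+ .
\]
The identity $\E[(N_j-\lambda_j)g(\bs N)]=\lambda_j\E[g(\bs N+\bs e_j)-g(\bs N)]$ gives
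\begin{equation}\label{eq:w}
\E[(N_j-\lambda_j)\phi_j(X_j)]=\lambda_jw_j\qquad(j=0,1,2),
\end{equation}
where $w_1=2$ and
\[
w_2=1+2\,\mathbb P(N_2=0)\,\E(2N_1-1)_+-2\,\mathbb P(N_1=0,\ N_2\ge1).
\]
Indeed, $|X|=Y$. Increasing $N_2$ by one raises $(X-1)_+$ by $1$ if $N_1=0$ and $N_2\ge1$, lowers it by $2N_1-1$ if $N_1\ge1$ and $N_2=0$, and leaves it unchanged otherwise.

Since $N_1\le(2N_1-1)_+\le2N_1$ and $\mathbb P(N_2\ge1)\le0.02$, we have $1.156\le w_2\le1.4$. So
\[
A:=\lambda_1w_1^2+\lambda_2w_2^2\ge0.4267 .
\]
Next, $X^2=Y^2$ and $\E X=\E Y-2q$, where $q=\E[Y;\,N_1N_2\ge1]\le3\,\E[N_1N_2]=0.006$. As $\Var Y=0.42$ and $\E Y=0.22$,
\[
v:=\Var X\le\Var Y+4q\,\E Y\le0.4253 .
\]
Thus $A-v\ge0.0014$.

\emph{Step 2: the distribution and the loss.} Let $d=\lfloor n/\Lambda\rfloor$ and $m=2d\le\gamma n$. A sample chooses $k$ uniformly in $\{1,\dots,d\}$, and independently the label $y=j\in\{0,1,2\}$ with probability $\lambda_j/\Lambda$. Its input is $w_j\bs e_k$ if $j\in\{1,2\}$, and $w_0\bs e_{d+k}$ if $j=0$. Take
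\[
C^2=\E\|\bh\|^2=(A+\lambda_0w_0^2)/\Lambda .
\]
Since $w_1,w_2\ge w_0$, we have $C\ge w_0$. Since $\lambda_1w_1^3+\lambda_2w_2^3<1$ and $\chi\ge2$,
\[
\E\|\bh\|^3\le\frac\gamma2+w_0^3=\Big(\frac\chi2+1\Big)w_0^3\le\chi C^3 .
\]
The loss is
\[
\ell(u,j)=w_j\big[\phi_j(\E X_j)-\phi_j(\E X_j+u/w_j)\big].
\]
It is $1$-Lipschitz in $u$, and vanishes at $u=0$.

\emph{Step 3: a predictor with a large gap.} View $X_j$ as a function of the counts, and keep $\E X_j$ for its Poisson mean. Set
\[
\hat a_k=X(\bs N^k)-\E X,\qquad \hat a_{d+k}=X_0(\bs N^k)-\E X_0 .
\]
Then
\[
n(L_\D-L_S)(\hat\ba)=\sum_{k=1}^d\sum_{j=0}^2w_j\,(N_j^k-\E N_j^k)\big[\phi_j(X_j(\bs N^k))-\phi_j(\E X_j)\big],
\]
and $\E N_j^k\to\lambda_j$. By \eqref{eq:lln} and \eqref{eq:w}, in probability,
\[
\frac nd(L_\D-L_S)(\hat\ba)\to A+\lambda_0w_0^2,\qquad
\frac{\|\hat\ba\|^2}d\to v+\lambda_0w_0^2 .
\]
Also $nC^2/d\to A+\lambda_0w_0^2$. Fix $\varepsilon>0$, and let $B^2=(1+\varepsilon)(v+\lambda_0w_0^2)d$. With probability tending to $1$, the ball of radius $B$ contains $\hat\ba$. The supremum over this ball is always nonnegative, as $\ba=0$ shows. Taking expectations, and then letting $\varepsilon\to0$, we get
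\[
c_{\rm Lip}(\gamma,\chi)^2\ge\frac{A+\lambda_0w_0^2}{v+\lambda_0w_0^2}=1+\frac{A-v}{v+\lambda_0w_0^2}.
\]
Finally, $\lambda_0w_0^2\le2(\chi^2\gamma)^{-1/3}\le2/x$. So the last fraction is at least $0.0014\,x/2.43\ge x/2000$.
\end{proof}

\section{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

\begin{proof}
\emph{Part 1.} Let $\bh$ be uniform on $\{\bs e_1,\dots,\bs e_m\}$, let $y$ be an independent uniform sign, and take $C=1$. Let $N_k$ be the number of samples with input $\bs e_k$, and $Y_k$ the sum of their labels. Then
\[
a_k(t)=Y_k\,\frac{1-e^{-N_kt}}{N_k}\in[-1,1],
\]
with $a_k=0$ if $N_k=0$. Hence $L_\D=1$ and $L_S=1-\frac1n\sum_kY_ka_k$.

For $N\ge1$ we have $t-Nt^2/2\le(1-e^{-Nt})/N\le t$. By \eqref{eq:lln}, $\frac1n\sum_kY_k^2\to1$ and $\frac1n\sum_kN_kY_k^2\to1+1/\gamma$. It follows that
\[
L_\D(\ba(t))-L_c^*(t)\ge(1-c)t-\frac12\Big(1+\frac1\gamma\Big)t^2-o_P(1).
\]
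Take $t=(1-c)\gamma/(1+\gamma)$.

\emph{Part 2.} Let $p=l+b$, and let $y$ be a uniform sign. Independently of $y$, with probability $p$ set $\bh=p^{-1/2}\bs e_k$ with $k$ uniform in $\{1,\dots,n^3\}$. Otherwise set $\bh=n^{-1/4}y\,\bs e_0$. Then $C^2=\E\|\bh\|^2\to1$.

The number $n'$ of samples of the first kind satisfies $n'/n\to p$. With probability tending to $1$, their indices are distinct. On that event, $a_k(t)=y\sqrt p\,(1-e^{-t/p})$ for each such sample, and
\[
a_0(t)=n^{1/4}\big(1-e^{-(n-n')t/\sqrt n}\big).
\]
For fixed $t>0$, inputs of the second kind contribute $o_P(1)$ to both losses, and $a_0^2/n\to0$. Inputs of the first kind have an independent label, so they contribute exactly $p$ to $L_\D$. Therefore
\[
L_S\to pe^{-t/p},\qquad C\|\ba\|/\sqrt n\to p(1-e^{-t/p}),\qquad L_\D\to p .
\]
Choose $t$ so that $pe^{-t/p}=l$.
\end{proof}

\section{Proof of Proposition~\ref{prop:stop}}

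\begin{proof}
\emph{Part 1.} For every $\ba$ we have $L_S(\ba)\ge1-\ba^\top\bK^\top\by/n$, with equality near $0$. If $\|\bK^\top\by\|\le cC\sqrt n$, this gives $L_c^*(t)\ge1=L_c^*(0)$ for all $t$, and so $t_c^*=0$. Otherwise the derivative of $L_c^*$ is continuous at $0$, where it equals
\[
\frac{\|\bK^\top\by\|}{n}\big(cC\sqrt n-\|\bK^\top\by\|\big)<0 .
\]
Hence $t_c^*>0$.

\emph{Part 2.} We have $\bK^\top\by\sim\mathcal N(n\bmu,n\bs I_m)$ and $C^2/m\to1$. So $\|\bK^\top\by\|^2/(nC^2)\to1+\beta$ in probability, and part 1 applies.

\emph{Part 3.} Replacing $(\bh,y)$ by $(y\bh,1)$ changes neither GF nor the losses. So we may take $\by=\one$ and $\bK=\one\bmu^\top+\bs Z$, where $\bs Z$ has i.i.d.\ standard Gaussian entries. We have $\|\bs Z\bmu\|=O_P(\sqrt n\,\|\bmu\|)$ and $\|\bs Z\bs Z^\top/m-\bs I\|=O_P(\sqrt{n/m})$ \citep[Theorem~4.6.1]{Ver}. With $\bH=\bK\bK^\top$ and $\bs A=\bs I+\beta\one\one^\top/n$, it follows that $\|\bH/m-\bs A\|=o_P(1)$. We work on the event $\bH/m\succeq\bs I/2$.

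Let $\tau=mt$ and $q(\tau)=e^{-(1+\beta)\tau}$. The residual is $\bs r=\one-\bK\ba=e^{-\tau\bH/m}\one$. Duhamel's formula gives $\|e^{-\tau\bH/m}-e^{-\tau\bs A}\|\le\tau e^{-\tau/2}\|\bH/m-\bs A\|$. Hence
\begin{equation}\label{eq:res}
\sup_{\tau\in[0,\infty]}\|\bs r-q(\tau)\one\|=o_P(\sqrt n).
\end{equation}
We have $\ba=\bK^\top\bH^{-1}(\one-\bs r)$, so $\|\ba\|^2\le2n/m\to0$. Since $\|\bmu\|\to\infty$, we also have $\big\|\bK\bmu-\|\bmu\|^2\one\big\|=o_P(\sqrt n\,\|\bmu\|^2)$. Therefore, uniformly in $\tau$,
\[
\bmu^\top\ba=\frac{\beta(1-q(\tau))}{1+\beta}+o_P(1),\qquad
L_\D(\ba)=\E_{\bs\zeta}|1-\bmu^\top\ba-\bs\zeta^\top\ba|=\frac{1+\beta q(\tau)}{1+\beta}+o_P(1).
\]
This gives the limit of the infimum. If $\beta<c^2-1$, part 2 gives $L_\D(\ba(t_c^*))=1$ with probability tending to $1$.

Suppose that $\beta>c^2-1$. It remains to show that $mt_c^*\to\infty$ in probability. Fix $\tau_0$. By \eqref{eq:res}, uniformly in $\tau\le\tau_0$, only $o_P(n)$ coordinates of $\bs r$ are nonpositive. The right derivative of $L_S=\|\bs r\|_1/n$ in $\tau$ is $-\bs\sigma^\top\bH\bs r/(nm)$, for a sign vector $\bs\sigma$ with $\sigma_i=1$ whenever $r_i>0$. It therefore equals $-(1+\beta)q(\tau)+o_P(1)$. The right derivative of the complexity term is at most
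\[
\frac{cC}{\sqrt n}\Big\|\frac{d\ba}{d\tau}\Big\|=\frac{cC\sqrt{\bs r^\top\bH\bs r}}{m\sqrt n}=c\sqrt{1+\beta}\;q(\tau)+o_P(1).
\]
Since $c<\sqrt{1+\beta}$, the sum is negative on all of $[0,\tau_0]$ with probability tending to $1$. As $\tau_0$ is arbitrary, the proof is complete.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{BM}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Hoang et~al.(2026)]{HBBF}
D.~Hoang, B.~Berret, O.~Bruneau, and L.~Fribourg. A data-dependent early stopping rule using Rademacher complexity with $L_1$-norm. arXiv:2608.24210, 2026.

\bibitem[Houdr\'e et~al.(1998)]{HPS}
C.~Houdr\'e, V.~P\'erez-Abreu, and D.~Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{Journal of Fourier Analysis and Applications}, 4:651--668, 1998.

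\bibitem[Kakade et~al.(2008)]{KST}
S.~M. Kakade, K.~Sridharan, and A.~Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In \emph{NeurIPS}, 2008.

\bibitem[Last and Penrose(2017)]{LP}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Samorodnitsky and Taqqu(1993)]{ST}
G.~Samorodnitsky and M.~S. Taqqu. Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors. \emph{Annals of Probability}, 21:143--160, 1993.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

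\bibitem[Zhou et~al.(2022)]{ZKSSS}
L.~Zhou, F.~Koehler, P.~Sur, D.~J. Sutherland, and N.~Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. In \emph{NeurIPS}, 2022. arXiv:2210.12082.

\bibitem[Zhou et~al.(2023)]{ZDKS}
L.~Zhou, Z.~Dai, F.~Koehler, and N.~Srebro. Uniform convergence with square-root Lipschitz loss. In \emph{NeurIPS}, 2023. arXiv:2306.13188.

\end{thebibliography}

\end{document}
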